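# Differentially Private Black Box Tuning in an Unknown Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Private tuning methods that scale with the dimension clip each user's contribution, in a norm and at a level supplied by the practitioner. For a black box validation loss neither is known, and the wrong norm can cost a factor of the condition number. We show that this information is unnecessary. We give a polynomial-time algorithm that uses only function values and is $(\varepsilon,\delta)$-differentially private for arbitrary losses. If the average of the $n$ losses is $\tau$-strongly convex and each loss is $B$-Lipschitz in *some* norm on $\mathbb R^d$, its suboptimality gap is $\tilde O(dB^2/(\tau n^2\varepsilon^2))$. The algorithm is told neither the norm, nor $B$, nor $\tau$, and the rate cannot be improved even when the norm is known to be Euclidean. If the average is only convex and the individual losses are only bounded, the same algorithm attains the optimal rate $\tilde O(d/(n\varepsilon))$. As an application, logistic and quantile regression with Gaussian covariates of unknown covariance can be solved privately from $\tilde O(d/\varepsilon)$ samples.

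## 1 Introduction

A hyperparameter configuration chosen on sensitive validation data can reveal information about the people in that data. Private random search [3, 4] and private global Bayesian optimization [2] prevent this, but their cost grows exponentially with the number $d$ of hyperparameters. Sopa, Marusic, Avella Medina and Cunningham [1] obtain polynomial dependence on $d$ with DP-GIBO. That method estimates each user's gradient from function values, clips it at a Euclidean threshold, and takes a noisy descent step. Its privacy needs no assumption on the losses, which is essential when they come from a black box.

The clipping threshold, which [1] lists as a limitation, is part of a larger difficulty. Hyperparameters act on different scales and interact with each other, so the Euclidean norm has no special status. A suitable norm depends on the private data, and learning it first is expensive: privately estimating a covariance matrix to constant spectral accuracy takes about $d^{3/2}$ samples [15]. Efficient methods that avoid this cost are known for means [11, 12] and least squares [13, 14]. They rely on the explicit form of those problems.

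We therefore ask: *can a private tuner that sees only function values do as well as one that is told the best geometry?* We show that it can, up to logarithmic factors, whenever the validation objective is convex on the search region.

Our method follows the distributions $e^{-\beta f}$ as $\beta$ increases. They take the shape of the objective $f$ automatically. A user's influence on them is the fluctuation of that user's loss, which is a scalar and can be clipped without choosing a norm. The obstacle is that each stage clips relative to the previous stage, so one user's effect could compound over many stages. We design the recursion so that this effect contracts.

**Contributions.** (1) We give a black box tuner with no clipping threshold, step size or kernel to choose. It is private for arbitrary losses, and its running time depends polynomially on $\log(1/\delta)$. (2) We prove that it attains the strongly convex rate in all norms simultaneously. (3) We prove that it attains the optimal rate for bounded, possibly discontinuous, user losses with a convex average. (4) We extend private regression with nearly linear sample size and unknown covariance from least squares to convex Lipschitz losses.

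## 2 Preliminaries and Motivation

We collect the facts we use about privacy and log-concave measures, state the problem, and review earlier work.

### 2.1 Differential Privacy

Two datasets are neighbors if they differ in one entry. Two distributions $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon P'(E)+\delta$ and $P'(E)\le e^\varepsilon P(E)+\delta$ for every event $E$.

**Definition 2.1.** A mechanism is $(\varepsilon,\delta)$-DP if its output distributions on any two neighbors are $(\varepsilon,\delta)$-close.

We use the Laplace mechanism, AboveThreshold and basic composition as given in [31]. Throughout, $\varepsilon\in(0,1]$ and $\delta\in(0,1/100]$.

### 2.2 Log-concave measures

We write $|\cdot|$ for the Euclidean norm and $C$ for absolute constants. A *gauge* is a nonnegative, convex, positively homogeneous function, not necessarily symmetric.

**Theorem 2.2 (Isoperimetry [28]).** Let $G$ be a log-concave measure on a convex body of diameter $\Delta$, partitioned into measurable sets $E_1,E_2,E_3$. Then
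$$G(E_3)\ge \frac{\operatorname{dist}(E_1,E_2)}{\Delta}\min\{G(E_1),G(E_2)\}.$$

**Theorem 2.3 (Poincaré inequality [29]).** If $Y\in\mathbb R^d$ is log-concave with covariance at most $I$, then $\operatorname{Var}\psi(Y)\le C\log(2d)\,\mathbb E|\nabla\psi(Y)|^2$ for smooth $\psi$.

**Theorem 2.4 (Gaussian comparison [30]).** If $X\in\mathbb R^d$ is centered and log-concave with covariance $\Sigma\succ0$, and $Z\sim\mathcal N(0,I)$, then every gauge satisfies $\mathbb E\|\Sigma^{1/2}Z\|\le C\log^{C}(2d)\,\mathbb E\|X\|$.

These three results enter only the utility analysis.

### 2.3 Problem setting

The search space $\Theta\subset\mathbb R^d$ is a public convex body, for which we can test membership and draw uniform points. After a public affine change of variables, it contains the centered ball of radius $2$ and lies in the centered ball of radius $2d$. As in [1], we minimize
$$f(\theta)=\frac1n\sum_{i=1}^n\mathcal L_i(\theta),\qquad \mathcal L_i(\theta):=\mathcal L(\theta,x_i).$$
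One *evaluation* at $\theta$ returns the exact values $\mathcal L_1(\theta),\dots,\mathcal L_n(\theta)$. Only the final configuration is released. Its suboptimality gap is $F(\theta)=f(\theta)-\inf_\Theta f$.

The losses are measurable and take values in $[0,1]$, which can be enforced by rescaling and truncation. The rescaling may be crude: it affects the running time polynomially and the error only logarithmically.

### 2.4 Motivating example: Hyperparameters on unknown scales

Let $\mathcal L(\theta,x)=\frac12|H(\theta-x)|^2$, where the invertible matrix $H$ is hidden inside the black box and $|H(\theta-x)|\le1$ for all $\theta$ and $x$. The private error is governed by $B^2/\tau$. In the Euclidean norm this ratio can be as large as the condition number of $H^\top H$. In the norm $v\mapsto|Hv|$ it is at most $1$. We want the second guarantee without knowing $H$, or even that the loss is quadratic.

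### 2.5 Related work

**Private hyperparameter tuning.** The closest work is [1], whose oracle we use in its noiseless form. Random stopping [3, 4] applies to random search, and its adaptive extension [5] keeps the sampling density within a bounded factor of a prior. Adaptive clipping [33] learns a threshold in a given norm.

**Private convex optimization.** Bassily, Smith and Thakurta [6] determined the optimal Euclidean rates. Minami et al. [8] derived the privacy of the exponential mechanism [9] from concentration. Gopi et al. [7] used this mechanism to obtain the rate $\tilde O(dB^2/(\tau n^2\varepsilon^2))$ in general norms. Their temperature is set from known values of $B$ and $\tau$, and their privacy proof needs convexity and these bounds to hold on every possible dataset. This excludes a geometry that is a property of the observed data.

**Unknown geometry.** Besides the estimators in [11–14], there are general methods for privatizing black box statistics [16–18]. To our knowledge, none of these gives the rates below for general losses in polynomial time.

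**Ideas we borrow.** We use propose-test-release [21], and Gaussian noise shaped by an unreleased covariance [10]. Pairwise comparison in place of a public center is reminiscent of FriendlyCore [22]. The sampler is simulated tempering with regeneration [23], used for convex optimization in the spirit of [27]. Its analysis compares Dirichlet forms [24] and exploits the tolerance of backtracking chains to perturbed weights [34]. Regeneration was used for private sampling in [25]. That paper and [26] transfer privacy from a target distribution to a chain under convergence assumptions, which are unavailable for a black box.

## 3 Differentially Private Self-Clipping Annealing

### 3.1 Algorithm

We first describe the procedure for a fixed inverse temperature $\beta\ge1$. It works on the slightly smaller body $\Omega=(1-\frac1{2\beta})\Theta$, with uniform distribution $\nu$. Set
$$\ell=C_0+\log\frac{nd\beta}{\varepsilon\delta},\quad \eta=\frac{\varepsilon}{\ell^{A}},\quad J=\frac1{\eta\ell},\quad T=\Big\lceil\frac{2\beta}{\eta}\Big\rceil,\quad \beta_t=\frac{t\beta}{T},\quad \Gamma=\frac{nd\beta}{\eta},$$
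where $A$ and $C_0$ are large absolute constants. The tolerances $\iota\gg\xi\gg r\gg\lambda\gg\vartheta$ and the sample size $M$ are fixed powers of $\Gamma$, specified in the Appendix.

**Clipped comparisons.** Let $[y]_\eta$ be the projection of $y$ onto $[-\eta,\eta]$, and put $y_{t,i}(\theta,\theta')=\beta_t(\mathcal L_i(\theta)-\mathcal L_i(\theta'))/n$. Define
$$D_t(\theta,\theta')=\sum_i[y_{t,i}(\theta,\theta')]_\eta,\qquad K_t(\theta,\theta')=\#\{i:|y_{t,i}(\theta,\theta')|>\eta\}.$$
Replacing one user changes $D_t$ by at most $2\eta$ and $K_t$ by at most $1$. The algorithm builds potentials $W_t(\theta)$, which stand in for $\beta_tf(\theta)$, and counts $N_t(\theta)$ of the users clipped at $\theta$.

**Steps.** At stage $t$ the states are pairs $v=(s,\theta)\in V=\{0,\dots,t\}\times\Omega$. Write $W(v)=W_s(\theta)$ and $N(v)=N_s(\theta)$. A step from $v$ proposes $w=(s+1,\theta)$, $(s-1,\theta)$ or $(s,\theta')$ with probability $1/3$ each, where $\theta'$ is uniform in the ball of radius $r$ around $\theta$.

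- A proposal to level $-1$ *returns home*.
- Any other proposal outside $V$ is ignored.
- A proposal $w\in V$ raises an *alarm* with probability $\omega(\max\{N(v),N(w)\})$, where $\omega(y)=(1+\vartheta^{2y/J-1})^{-1}$. If there is no alarm, it is accepted with probability $\min\{1,e^{W(v)-W(w)}\}$.

**Probes.** A probe starts on level $0$ at a point drawn from $\nu$. Each tick is independently a *ring* with probability $\lambda/(1+\lambda)$, and a step otherwise. The state at the first ring, if there is one, is the probe's *mark*. The probe ends when it returns home, raises an alarm, or reaches its second ring. In the last two cases it is *lost*.

**Moments.** For a distribution $\mu$ on $\Omega$ with mean $\bar\theta(\mu)$, let $\Sigma(\mu)=\operatorname{Cov}(\mu)+\iota I$ and $Y=\Sigma(\mu)^{-1/2}(\theta-\bar\theta(\mu))$. Let
$$\kappa(\mu)=\max\{\operatorname{Var}_\mu(Y^\top UY):U=U^\top,\ \|U\|_F=1\}.$$
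For an empirical distribution this is an eigenvalue computation.

> **Algorithm 1: Self-Clipping Annealing**
>
> 1. **Input:** loss oracle, $\beta$, $\varepsilon$, $\delta$. Set $W_0=N_0=0$.
> 2. **For** $t=0,\dots,T$, perform Lines 3–5.
> 3. Run $M$ independent probes on levels $0,\dots,t$. Let $\hat p_t$ be the fraction lost, $3\lambda\hat m_t$ the fraction with a mark on level $t$, and $\hat\mu_t$ the empirical distribution of those marks.
> 4. Set $S_t=\min\big\{1,\ \log\max\{1,\ \hat p_t/(\lambda\xi),\ 1/(2\hat m_t),\ \kappa(\hat\mu_t)/\ell^2\}\big\}$, with $S_t=1$ if $\hat m_t=0$. If $S_t=1$, **return** $\bot$.
> 5. If $t<T$, define
> $$W_{t+1}(\theta)=\log\hat m_t+\mathbb E_{\theta'\sim\hat\mu_t}\big[W_t(\theta')+D_{t+1}(\theta,\theta')\big],\qquad N_{t+1}(\theta)=\mathbb E_{\theta'\sim\hat\mu_t}K_{t+1}(\theta,\theta').$$
> 6. If $\max_tS_t+\mathrm{Lap}(\ell^{-2})>1/2$, **return** $\bot$.
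> 7. Draw $\hat\theta\sim\mathcal N(\bar\theta(\hat\mu_T),\ \ell^{-A}\Sigma(\hat\mu_T))$. **Return** $\hat\theta$ if it lies in $\Theta$, and $\bot$ otherwise.

Line 5 is the central step. For a user who is not clipped, the reference sample $\hat\mu_t$ affects only an additive constant. The alarms confine the probes to points where about $J$ users or fewer are clipped, each contributing $O(\eta)$. A perturbation of $\hat\mu_t$ is therefore passed on with a factor $O(J\eta)=O(1/\ell)$. The term $\log\hat m_t$ cancels the first-order effect on the additive constant.

**Algorithm 2: Removing the temperature.** Given a precision $\alpha\in(0,1)$, let $j_0=\lceil\log_2(3d/\alpha)\rceil$. Run Algorithm 1 for $\beta=2^0,\dots,2^{j_0}$, replacing $\bot$ by the origin. Go through the resulting candidates in order, keeping the winner of a private comparison with the incumbent. Each of these $2j_0+1$ calls has budget $(\varepsilon',\delta')=(\varepsilon,\delta)/(2j_0+1)$.

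To compare $\theta$ with $\theta'$, let $\Delta_i=\mathcal L_i(\theta)-\mathcal L_i(\theta')$. Run AboveThreshold, with budget $\varepsilon'/2$ and threshold $C\log(j_0/\delta')/\varepsilon'$, on the counts $\#\{i:|\Delta_i|>2^{-j}\}$ for $j=1,\dots,j_0$. Put $\rho=2^{1-j}$ if it halts at $j$, and $\rho=2^{-j_0}$ if it does not halt. The winner is $\theta$ if $\frac1n\sum_i[\Delta_i]_\rho+\mathrm{Lap}(4\rho/(n\varepsilon'))$ is negative, and $\theta'$ otherwise.

### 3.2 Theoretical Guarantees

Privacy and running time hold for every loss function and every dataset.

**Theorem 3.1.** Algorithms 1 and 2 are $(\varepsilon,\delta)$-DP. Their expected numbers of evaluations and arithmetic operations are polynomial in $n$, $d$, $1/\varepsilon$, $\log(1/\delta)$, and in $\beta$ or $1/\alpha$ respectively.

For utility, let $G_t$ be the distribution on $\Omega$ with density proportional to $e^{-\beta_tf}$. The following condition concerns only the observed dataset and refers to no norm.

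**Assumption 3.2.** The average $f$ is convex. For all $t\le T$ and $i\le n$, independent draws $\theta,\theta'\sim G_t$ satisfy
$$\mathbb P\big(\beta_t|\mathcal L_i(\theta)-\mathcal L_i(\theta')|>n\eta/2\big)\le e^{-\ell^2}.$$

**Theorem 3.3.** Under Assumption 3.2, with probability at least $1-\delta$, Algorithm 1 returns a point with $F(\hat\theta)\le3d/\beta$.

Our main result expresses this in familiar quantities. Let $R=\max_i(\sup\mathcal L_i-\inf\mathcal L_i)$. Let $\chi$ be the infimum of $B^2/\tau$ over all triples $(\|\cdot\|,B,\tau)$ such that, in the norm $\|\cdot\|$, every $\mathcal L_i$ is $B$-Lipschitz and $f$ is $\tau$-strongly convex on $\Theta$. Set $\chi=\infty$ if there is no such triple.

**Theorem 3.4.** If $f$ is convex, then with probability at least $1-\delta$ the output of Algorithm 2 satisfies
$$F(\hat\theta)\le\operatorname{polylog}\Big(\frac{nd}{\varepsilon\delta\alpha}\Big)\cdot\Big(\alpha+\min\Big\{\frac{d\chi}{n^2\varepsilon^2},\ \frac{dR}{n\varepsilon}\Big\}\Big).$$

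The individual losses need not be convex or smooth. The algorithm knows neither $\chi$ nor $R$, and $\alpha$ can be any inverse polynomial.

Both terms are minimax optimal up to logarithms, in the range where they are nontrivial and $\delta$ is sufficiently small. For the first, this is the Euclidean lower bound of [6]. For the second, take a box $[0,1]^d$, give coordinate $j$ a uniformly random bit $z_j$, and give $\lceil1/\varepsilon\rceil$ users the loss $R|\theta_j-z_j|$. All other users have zero loss. Group privacy forces $\mathbb E|\hat\theta_j-z_j|=\Omega(1)$ for each $j$, so the gap is $\Omega(dR/(n\varepsilon))$.

**Comparison to DP-GIBO.** The analysis in [1] takes place in a ball on which $f$ is strongly convex and the user gradients are bounded. Its privacy term is $\tilde O(\sqrt d/(n\mu))$ under $\mu$-GDP, with constants depending on the Euclidean geometry. On a known convex region inside that ball, Theorem 3.4 gives the square of this rate, with $\varepsilon$ in place of $\mu$ and the constant of the best norm. DP-GIBO uses far fewer evaluations and allows evaluation noise.

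## 4 Examples

### 4.1 Bounded validation losses

Suppose the user losses lie in $[0,1]$ and only their average is convex. Gradient clipping then has no guarantee, since user gradients need not exist. The exponential mechanism has gap $O(d/(n\varepsilon))$, but its implementation by log-concave sampling [6] needs convexity for privacy.

Adding Gaussian noise to every evaluation is private without assumptions. Combined with the bandit method of [19] on a ball, it gives $\tilde O(d^{3/2}/(n\varepsilon))$, and the regret of bandit methods cannot be linear in $d$ [20]. Theorem 3.4 gives $\tilde O(d/(n\varepsilon))$.

### 4.2 Regression with an unknown covariance

Let the records $(z_i,y_i)$ be i.i.d. with $z_i\sim\mathcal N(0,\Xi)$, where $\Xi\succ0$ is unknown. Write $\|v\|_\Xi=|\Xi^{1/2}v|$. Let $\varphi(\cdot,y)$ be convex and $1$-Lipschitz, and put
$$\varphi_i(\theta)=\varphi(\langle z_i,\theta\rangle,y_i)-\varphi(0,y_i),\qquad \mathcal R(\theta)=\mathbb E\varphi_i(\theta).$$
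Assume that, for some $\theta^*\in\Theta$ and a fixed constant $c>0$,
$$\mathcal R(\theta)-\mathcal R(\theta^*)\ge c\|\theta-\theta^*\|_\Xi^2\quad\text{whenever }\theta\in\Theta,\ \|\theta-\theta^*\|_\Xi\le1.$$
This is the usual curvature condition for logistic regression with bounded signal, and for quantile regression with a noise density bounded below near the quantile. Let $\bar R\ge1$ be any known bound on $\sup_\Theta\|\theta\|_\Xi$.

**Corollary 4.1.** There is an $(\varepsilon,\delta)$-DP algorithm such that, once $n\ge(d/\varepsilon)\operatorname{polylog}(nd\bar R/(\varepsilon\delta))$, with probability at least $0.9$,
$$\|\hat\theta-\theta^*\|_\Xi^2\le\operatorname{polylog}\Big(\frac{nd\bar R}{\varepsilon\delta}\Big)\Big(\frac dn+\frac{d^2}{n^2\varepsilon^2}\Big).$$
Its expected running time is polynomial in $n,d,\bar R,1/\varepsilon$ and $\log(1/\delta)$.

This is the rate obtained in [32] for well-conditioned designs. Here it holds with too few samples to estimate $\Xi$ privately.

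## 5 Discussion

For convex validation objectives, not knowing the geometry, the scale of the losses, or whether the modeling assumptions hold costs only logarithmic factors in accuracy. The algorithm uses the geometry without ever releasing an estimate of it.

**Limitations.** The polynomial in the running time has high degree, so the method is not a practical replacement for DP-GIBO. It depends polynomially on the crude range bound, which the least squares estimator of [13] does not need. We treat exact evaluations and $(\varepsilon,\delta)$-DP, and the evaluated configurations and running time must stay hidden. Utility requires convexity on the search region.

**Future work.** Three questions remain: $(i)$ whether the same guarantee is possible with a nearly quadratic number of evaluations; $(ii)$ whether it holds under GDP; and $(iii)$ how to account jointly for noisy private training.

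## Appendix

The tolerances are fixed powers of $\Gamma$, chosen from left to right so that
$$\iota=\Gamma^{-6},\quad (nd/\iota)^{C}\xi\le\eta^2,\quad \Gamma^4r\le\xi,\quad \Gamma^6\sqrt\lambda\le r\xi,\quad \Gamma^4\sqrt\vartheta\le\lambda^2\xi^2,\quad M\ge\frac{\Gamma^{20}}{\lambda^2\xi^4}.$$
We then choose $A$, and finally $C_0$. Constants in $C$ and $O(\cdot)$ depend neither on $C_0$ nor on the stage $t$. We have $C_0\le\ell\le\Gamma$, $\log\Gamma\le2\ell$, $T\le3\Gamma$ and $\beta_{t+1}-\beta_t\le\eta/2$.

The alarm function satisfies $\omega(y)\le2\vartheta$ for $y\le1$, and $\omega(y)\ge1-\vartheta$ for $y\ge J$. Both $\log\omega$ and $\log(1-\omega)$ are Lipschitz with constant $2\log(1/\vartheta)/J=O(\eta\ell^2)$. Each $W_t$ has oscillation at most $2n\eta$.

## A Supporting Lemmas

A *system* is a pair $(W,N)$ of bounded measurable functions on $V$ that vanish on level $0$. Any system defines a probe. Let $\pi$ be the measure on $V$ equal to $e^{-W_s}\nu$ on level $s$, and let $Q$ be the proposal kernel.

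For one step from $v$, let $b(v)$ be the probability of returning home and $k(v)$ that of an alarm. Let $P$ be the sub-Markov kernel of the remaining outcomes, so that $P1+b+k=1$. The initial law of a probe is $3b\pi$. Off the diagonal,
$$\pi(dv)P(v,dw)=\min\{e^{-W(v)},e^{-W(w)}\}\,\big(1-\omega(N(v)\vee N(w))\big)\,\nu(dv)Q(v,dw),$$
which is symmetric. Define
$$\mathcal E(\phi,\psi)=\tfrac12\iint(\phi(v)-\phi(w))(\psi(v)-\psi(w))\,\pi(dv)P(v,dw)+\int b\phi\psi\,d\pi,$$
and write $\mathcal E(\phi)=\mathcal E(\phi,\phi)$.

Let $u(v)$ be the probability, starting from $v$, of returning home before any ring or alarm. Put $h=1-u$ and $\mathcal K=(k+\lambda)\pi$. Let $p$ be the probability that a probe is lost.

**Lemma A.1.** The mark has sub-probability law $3\lambda u\pi$. For bounded $\phi$,
$$\mathcal E(h,\phi)=\int u\phi\,d\mathcal K,\qquad \frac p3=\int ku\,d\pi+\lambda\int uh\,d\pi=\mathcal E(h)+\int ku^2d\pi.\tag{1}$$
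If a second system satisfies $|W-W'|\le3\eta$ and $|N-N'|\le2$ everywhere, then
$$|\log(p'/p)|\le C\eta\ell^2,\qquad \int|u-u'|\,d\pi'\le Cp/\lambda.$$

*Proof.* We have $u=\sum_{j\ge0}(1+\lambda)^{-j-1}P^jb$, so $(1+\lambda)u=Pu+b$. Integrating against $\phi\pi$ gives the first identity.

By reversibility, the probability of a mark in $E$ is
$$\sum_j\lambda(1+\lambda)^{-j-1}\int3b\,P^j1_E\,d\pi=3\lambda\int_Eu\,d\pi.$$
In the same way, an alarm precedes the first ring with probability $3\int ku\,d\pi$. A probe marked at $v$ is subsequently lost with probability $h(v)$. This gives the first formula for $p$, and taking $\phi=h$ gives the second.

For the comparison, put $\rho=C\eta\ell^2\le1$. The measures $\pi$, $k\pi$, $\mathcal K$ and the edge measures of the two systems agree within factors $e^{\pm\rho}$. Let $\phi=h'-h=u-u'$. Applying (1) to both systems,
$$\mathcal E'(\phi)+\int\phi^2d\mathcal K'=\int u\phi\,d(\mathcal K'-\mathcal K)-(\mathcal E'-\mathcal E)(h,\phi).$$
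By (1) again, $\int u|\phi|\,d\mathcal K=\mathcal E(h,|\phi|)\le\sqrt{\mathcal E(h)\mathcal E(\phi)}$. Both terms on the right are therefore $O(\rho)\sqrt{\mathcal E(h)\mathcal E(\phi)}$, and
$$\mathcal E(\phi)+\int\phi^2d\mathcal K\le C\rho^2\mathcal E(h)\le C\rho^2p.$$
The last expression in (1) is a squared seminorm of the pair $(h,u)$. The triangle inequality gives $\sqrt{p'}\le(1+C\rho)\sqrt p$, and the reverse bound follows by symmetry.

Finally, $|u-u'|\le uh'+u'h=uh+u'h'+\phi^2$. Each of the last three terms has integral $O(p/\lambda)$. ∎

**Lemma A.2.** Fix $\theta$ and let $\Phi(z)=W_t(z)+D_{t+1}(\theta,z)$. For all $z,z'\in\Omega$,
$$|\Phi(z)-\Phi(z')|\le\eta+4\eta\big(N_t(z)+N_t(z')+K_{t+1}(\theta,z)+K_{t+1}(\theta,z')\big).$$

*Proof.* Let $H_s(z,z')=\sum_i[y_{s,i}(z,z')]_{2\eta}$. For any third point $\zeta$,
$$|D_s(z,\zeta)-D_s(z',\zeta)-H_s(z,z')|\le4\eta\big(K_s(z,\zeta)+K_s(z',\zeta)\big).$$
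Indeed, a user clipped in neither comparison contributes zero to the left side, and any other user contributes at most $4\eta$.

Take $s=t$ and average over $\zeta\sim\hat\mu_{t-1}$. This shows that $W_t(z)-W_t(z')$ is within $4\eta(N_t(z)+N_t(z'))$ of $H_t(z,z')$. For $t=0$ all these quantities vanish. Now take $s=t+1$ and $\zeta=\theta$, and use the antisymmetry of $D_{t+1}$ together with $|H_{t+1}-H_t|\le\eta$. ∎

**Lemma A.3.** (a) If two distributions on $\Omega$ have all moments of degree at most four within $O(d^4\xi)$, then their values of $\bar\theta$, $\Sigma$ and $\kappa$ differ by $O(\eta^2)$. This also holds after whitening by either $\Sigma$, with matrices measured in Frobenius norm.

(b) If $\mu^\circ=q\mu$ is a distribution with $|q-1|\le7\eta$, and $\Sigma=\Sigma(\mu)$, then
$$|\Sigma^{-1/2}(\bar\theta(\mu^\circ)-\bar\theta(\mu))|\le7\eta,\qquad \|\Sigma^{-1/2}\Sigma(\mu^\circ)\Sigma^{-1/2}-I\|_F\le C\eta\big(1+\sqrt{\kappa(\mu)}\big).$$
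The values of $\log\max\{\ell^2,\kappa\}$ at $\mu$ and $\mu^\circ$ differ by $O(\eta)$.

*Proof.* (a) Since $\Sigma\succeq\iota I$ and $|\theta|\le2d$, each of these quantities is a $(2d/\iota)^{O(1)}$-Lipschitz function of the moments.

(b) The whitened mean shift is $v=\mathbb E_\mu(q-1)Y$, and $|v|\le7\eta$ because $\operatorname{Cov}Y\preceq I$. The whitened covariance shift is $\mathbb E_\mu(q-1)YY^\top-vv^\top$. Its operator norm is $O(\eta)$. Pairing its first term with a symmetric $U$ gives $\operatorname{Cov}_\mu(q,Y^\top UY)\le7\eta\sqrt{\kappa(\mu)}\|U\|_F$, which proves the Frobenius bound.

A quadratic form with unit Frobenius norm in the whitened variable of $\mu^\circ$ equals $(Y-v)^\top\tilde U(Y-v)$, with $\|\tilde U\|_F\le1+O(\eta)$. Also $\operatorname{Var}_{\mu^\circ}\le(1+7\eta)\operatorname{Var}_\mu$. Hence $\sqrt{\kappa(\mu^\circ)}\le(1+O(\eta))(\sqrt{\kappa(\mu)}+O(\eta))$. The same argument applies with the two distributions exchanged. ∎

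At stage $t$, condition on the earlier stages. Let $p_t$ be the probability that a probe is lost. Write the law of a mark on level $t$ as $3\lambda m_t\mu_t$, where $\mu_t$ is a distribution on $\Omega$. Call a run of Lines 1–5 *accurate* if, at every stage it reaches:

- $|\hat p_t-p_t|\le\lambda\xi^2$ and $|\hat m_t-m_t|\le\xi$.
- If $m_t\ge1/10$, the means under $\hat\mu_t$ and $\mu_t$ differ by at most $\xi$ for $W_t$, for every monomial of degree at most four, and (when $t<T$) for $D_{t+1}(\theta,\cdot)$ and $K_{t+1}(\theta,\cdot)$ at every $\theta$.

**Lemma A.4.** On every dataset, the run is accurate with probability at least $1-\delta/10$. In an accurate run, $S_t<1$ implies $m_t\ge1/6$, $p_t\le3\lambda\xi$, and, when $t<T$,
$$\begin{aligned}W_{t+1}(\theta)&=\log m_t+\mathbb E_{\mu_t}[W_t+D_{t+1}(\theta,\cdot)]+O(\xi),\\ N_{t+1}(\theta)&=\mathbb E_{\mu_t}K_{t+1}(\theta,\cdot)+O(\xi)\end{aligned}\tag{2}$$
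for all $\theta$.

*Proof.* Hoeffding's inequality gives the first condition. If $m_t\ge1/10$, there are then at least $\lambda M/10$ marks on level $t$. Given their number, they are i.i.d. from $\mu_t$. Hoeffding's inequality handles $W_t$ and the monomials.

The $i$-th summand of $D_{t+1}(\theta,z)$ or $K_{t+1}(\theta,z)$ is a function of the scalar $\mathcal L_i(z)$ with total variation at most $2$. The Dvoretzky–Kiefer–Wolfowitz inequality, applied for each $i$ with accuracy $\xi/(4n)$, therefore handles all $\theta$ at once. Since $\log(1/\delta)\le\Gamma$, a union bound proves the first claim. The others follow from Lines 4 and 5. ∎

**Lemma A.5.** Suppose $f$ is convex. Consider a system with $N\le1$ whose measure $\pi$ on each level $s$ is within a factor $2$ of $G_s$. Then every $\phi:V\to[0,1]$ satisfies
$$\int\phi\,d\pi\le CT^2\Big(\frac{d^2}{r}\sqrt{\mathcal E(\phi)}+(d+\beta)r\Big).$$

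*Proof.* The ball of radius $1/\beta$ around any point of $\Omega$ lies in $\Theta$, so $f$ is $\beta$-Lipschitz on $\Omega$. Hence the density of $G_s$ changes by at most a factor $2$ across any proposal inside $V$. Also $f((1-a)\theta)\le f(\theta)+a$ for $a\in(0,1)$, so
$$G_s((1-a)\Omega)\ge(1-a)^de^{-\beta a}\ge1-(d+\beta)a.\tag{3}$$

Fix $s$, and let $Q_r(\theta,\cdot)$ be the uniform distribution on the ball of radius $r$ around $\theta$. Put
$$I(\psi)=\iint_{\Omega\times\Omega}|\psi(\theta)-\psi(\theta')|\,Q_r(\theta,d\theta')\,G_s(d\theta).$$
Given $E\subset\Omega$, partition $(1-r)\Omega$ as follows. Let $E_1$ contain its points in $E$ with $Q_r(\theta,E)>3/4$. Let $E_2$ contain its points outside $E$ with $Q_r(\theta,E)<1/4$. Let $E_3$ be the rest.

All these balls lie in $\Omega$, so $I(1_E)\ge G_s(E_3)/4$. The total variation distance between two such uniform distributions is at most $d|\theta-\theta'|/(2r)$, so $\operatorname{dist}(E_1,E_2)\ge r/d$. Theorem 2.2 on $(1-r)\Omega$, together with (3), gives
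$$\min\{G_s(E),1-G_s(E)\}\le Cd^2I(1_E)/r+(d+\beta)r.$$

Integrate this over the level sets of $\phi_s=\phi(s,\cdot)$. By Cauchy–Schwarz, $I(\phi_s)\le C\sqrt{\mathcal E(\phi)}$. Thus $\phi_s$ is within $O(\sigma)$ of its median in $L^1(G_s)$, where $\sigma=d^2\sqrt{\mathcal E(\phi)}/r+(d+\beta)r$.

The edges between levels give $\int|\phi_{s+1}-\phi_s|\,dG_s\le C\sqrt{\mathcal E(\phi)}$, so consecutive medians differ by $O(\sigma)$. The return term gives $\int\phi_0\,dG_0\le\sqrt{3\mathcal E(\phi)}$. Every median is therefore $O(T\sigma)$, and summing over levels proves the claim. ∎

## B Proof of Privacy Result

### Proof of Theorem 3.1

Fix accurate runs on two neighboring datasets, and use primes for the second. Let
$$\mathcal G=\{(s,\theta):\min\{N_s(\theta),N_s'(\theta)\}\le J\}.$$
We prove by induction that, on all levels reached by both runs,
$$|W-W'|\le3\eta\quad\text{and}\quad|N-N'|\le2\qquad\text{on }\mathcal G,\tag{4}$$
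and that $|S_t-S'_t|\le C\eta\ell^2$.

Statement (4) is immediate on level $0$. Assume it holds through level $t$. If $S_t=S_t'=1$, both runs stop and there is nothing more to prove. Otherwise we may assume by symmetry that $S_t<1$.

*Step 1: The marks have nearly the same law.* Define a hybrid system $(W'',N'')$, equal to $(W',N')$ on $\mathcal G$ and to $(W,N)$ elsewhere. By (4), Lemma A.1 applies to the unprimed and hybrid systems.

The primed and hybrid probes can be coupled to agree until their first proposal in $V\setminus\mathcal G$. At that proposal both raise an alarm, except with probability $\vartheta$. Their outcomes are therefore within $\vartheta$ in total variation.

Let $g=W_t''-W_t$, so $|g|\le3\eta$. Since $p_t\le3\lambda\xi$, Lemma A.1 and the coupling give
$$p_t'=e^{O(\eta\ell^2)}p_t+O(\vartheta),\qquad \|m_t'\mu_t'-m_te^{-g}\mu_t\|_1=O(\xi).$$
Put $\mu^\circ=e^{-g}\mu_t/\mathbb E_{\mu_t}e^{-g}$. As $m_t\ge1/6$, we obtain $m_t'\ge1/10$ and
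$$\log\frac{m_t'}{m_t}=\log\mathbb E_{\mu_t}e^{-g}+O(\xi),\qquad \|\mu'_t-\mu^\circ\|_1=O(\xi),\qquad \Big|\frac{d\mu^\circ}{d\mu_t}-1\Big|\le7\eta.\tag{5}$$
These bounds, accuracy and Lemma A.3 control the three data-dependent entries in Line 4. They give $|S_t-S_t'|\le C\eta\ell^2$.

For the next two steps, suppose both runs continue to level $t+1$, and fix $\theta$ with $(t+1,\theta)\in\mathcal G$.

*Step 2: The counts stay close.* Write $\bar K=\mathbb E_{\mu_t}K_{t+1}(\theta,\cdot)$. By (2), (5) and $|K-K'|\le1$,
$$N_{t+1}(\theta)=\bar K+O(\xi),\qquad |N'_{t+1}(\theta)-\bar K|\le1+7\eta\bar K+O(n\xi).$$
One of the two counts is at most $J$, so $\bar K\le2J$. Since $\eta J=1/\ell$, the counts differ by at most $2$.

*Step 3: The potentials stay close.* A probe ever enters $\{N>J\}$ with probability at most $\vartheta$. Hence $\mu_t(N_t>J)\le2\vartheta/\lambda\le\xi$, and $\mathbb E_{\mu_t}N_t\le J+1$.

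In particular, $W'_t=W_t+g$ outside a set of $\mu^\circ$-measure $O(\xi)$. On that set the two sides differ by $O(n)$, by the oscillation bound. Let $\Phi$ be as in Lemma A.2 for the unprimed run. Combining (2), (5) and $|D-D'|\le2\eta$,
$$|W'_{t+1}(\theta)-W_{t+1}(\theta)|\le2\eta+\big|\log\mathbb E_{\mu_t}e^{-g}+\mathbb E_{\mu^\circ}g\big|+\big|\mathbb E_{\mu^\circ}\Phi-\mathbb E_{\mu_t}\Phi\big|+O(n\xi).$$
We have $\log\mathbb E_{\mu_t}e^{-g}=-\mathbb E_{\mu_t}g+O(\eta^2)$ and $\mathbb E_{\mu^\circ}g=\mathbb E_{\mu_t}g+O(\eta^2)$. So the second term is $O(\eta^2)$.

By (5) and Lemma A.2, the third term is at most
$$7\eta\,\mathbb E_{z,z'\sim\mu_t}|\Phi(z)-\Phi(z')|\le7\eta\big(\eta+8\eta(3J+1)\big)=O(\eta/\ell).$$
The total is $2\eta+O(\eta/\ell)\le3\eta$. This completes the induction.

*Step 4: The release.* If either run stops in Line 4, the other has a score of at least $3/4$ at that stage. Both then output $\bot$ with probability at least $1-e^{-\ell^2/4}\ge1-\delta/2$.

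Otherwise the two values of $\max_tS_t$ differ by $O(\eta\ell^2)$. The outcomes of Line 6 are then $(\varepsilon/2,0)$-close, because $C\eta\ell^4\le\varepsilon/2$.

For Line 7, apply (5) and Lemma A.3 at stage $T$, where $\kappa(\mu_T)=O(\ell^2)$. After an affine map, the two Gaussians become $\mathcal N(0,I)$ and $\mathcal N(v,\Sigma)$, with $|v|$ and $\|\Sigma-I\|_F$ at most $a=C\varepsilon\ell^{-A/2}$. Their log-likelihood ratio at $Z\sim\mathcal N(0,I)$ is
$$\tfrac12Z^\top(\Sigma^{-1}-I)Z+\tfrac12\log\det\Sigma-v^\top\Sigma^{-1}Z+\tfrac12v^\top\Sigma^{-1}v.$$
Its mean is $O(a^2)$. By the Hanson–Wright inequality it is at most $Ca\ell\le\varepsilon/2$, except with probability $\delta/2$. The same holds with the two Gaussians exchanged.

Thus the conditional output laws of any two accurate runs are $(\varepsilon,\delta/2)$-close. By Lemma A.4, inaccurate runs add at most $(1+e)\delta/10\le\delta/2$. So Algorithm 1 is $(\varepsilon,\delta)$-DP. Each comparison in Algorithm 2 is $(\varepsilon',0)$-DP, and its privacy follows by composition.

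Finally, there are at most $(T+1)M$ probes, each with at most $2/\lambda$ steps in expectation. The loss vectors of the marks are stored, so a step needs at most one new evaluation and polynomially many operations. ∎

## C Proofs of Section 3.2

We use the standard bound [27]
$$\mathbb E f-\min_\Omega f\le d/\gamma\quad\text{under the density proportional to }e^{-\gamma f}\text{ on }\Omega,\tag{6}$$
valid for convex $f$. To see it, let $Z(\gamma)=\int_\Omega e^{-\gamma(f-\min f)}$. Contracting $\Omega$ toward a minimizer shows that $\gamma^dZ(\gamma)$ is nondecreasing, and (6) is the statement that its logarithmic derivative is nonnegative.

### Proof of Theorem 3.3

Fix an accurate run, and let $Z_t=\int e^{-\beta_tf}d\nu$. Define typical sets $\mathcal T_0=\Omega$ and
$$\mathcal T_{t+1}=\{\theta:\mathbb E_{G_t}K_{t+1}(\theta,\cdot)\le\vartheta\}.$$
Since $|y_{t+1,i}-y_{t,i}|\le\eta/2$ and $e^{-\ell^2}\le\vartheta^2$, Assumption 3.2 gives $\mathbb E_{G_t\otimes G_t}K_{t+1}\le n\vartheta^2$. Markov's inequality and $G_{t+1}\le2G_t$ then give $G_{t+1}(\mathcal T_{t+1}^c)\le2n\vartheta$.

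*Step 1: All scores vanish.* We show by induction that there are numbers $c_s$ with $|c_s-\log Z_s|\le\eta$ such that
$$|W_s-\beta_sf-c_s|\le C_1\xi\quad\text{and}\quad N_s\le1\qquad\text{on }\mathcal T_s.\tag{7}$$
Here $C_1$ is one more than the constant in (2). For $s=0$ take $c_0=0$.

Assume (7) through level $t$. Define a modified system, marked with tildes, by setting $W_s=\beta_sf+c_s$ and $N_s=0$ outside $\mathcal T_s$. On each level, $\tilde\pi$ is within a factor $e^{2\eta}$ of $G_s$, and $\tilde k\le2\vartheta$.

By (1), $\tilde{\mathcal E}(\tilde h)=O(\lambda T)$. Lemma A.5 gives $\int\tilde h\,d\tilde\pi\le\xi/100$, and then (1) gives $\tilde p\le\lambda\xi/10$.

The actual and modified probes agree until an atypical state is proposed. The initial law is at most $\tilde\pi$, and $\tilde\pi\tilde P\le\tilde\pi$. The density of $\tilde\pi$ changes by at most a factor $2$ across any proposal inside $V$. Each step therefore proposes an atypical state with probability $O(Tn\vartheta)$. The ring times are independent of the steps, so the two probes differ with probability $O(Tn\vartheta/\lambda)\le\sqrt\vartheta$.

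It follows that
$$p_t\le\lambda\xi/2,\qquad m_t=e^{-c_t}Z_t+O(\xi),\qquad \|\mu_t-G_t\|_1=O(\xi).\tag{8}$$
Theorem 2.3 gives $\kappa(G_t)\le C\log(2d)$. By (8), accuracy and Lemma A.3(a), we get $S_t=0$.

Since $\tilde u\le1$, we also have $\mu_t\le2G_t$ up to a measure of mass $O(\sqrt\vartheta/\lambda)$. For $\theta\in\mathcal T_{t+1}$ this gives
$$\mathbb E_{\mu_t}K_{t+1}(\theta,\cdot)\le2\vartheta+O(n\sqrt\vartheta/\lambda)\le\xi/\beta.$$
Moreover, $|D_{t+1}(\theta,z)-\beta_{t+1}(f(\theta)-f(z))|\le\beta K_{t+1}(\theta,z)$. So (2) yields (7) on level $t+1$, with
$$c_{t+1}:=\log m_t+\mathbb E_{\mu_t}[W_t-\beta_{t+1}f]=\log Z_t-\tfrac\beta T\,\mathbb E_{\mu_t}f+O(\xi).$$
The equality uses (7), (8) and $\mu_t(\mathcal T_t^c)=O(\sqrt\vartheta/\lambda)$. Since $\log Z_t-\log Z_{t+1}\in[0,\beta/T]$ and $\beta/T\le\eta/2$, we get $|c_{t+1}-\log Z_{t+1}|\le\eta$. This completes the induction.

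Line 6 therefore passes except with probability $e^{-\ell^2/2}$.

*Step 2: The covariance is estimated in relative terms.* Let $G_T$ have mean $\bar\theta$ and covariance $\Sigma_0$. Put $a=1/(2(d+\beta^2))$ and fix a unit vector $v$. By (3), the set $(1-a)\Omega$ has mass at least $1/2$. Translating it by $av$ stays inside $\Omega$ and changes the density by at most a factor $2$.

With $X=\langle v,\theta-\bar\theta\rangle$, integrate $a^2\le2X^2+2(X+a)^2$ over this set. We obtain $a^2/2\le6v^\top\Sigma_0v$, so $\Sigma_0\succeq\Gamma^{-5}I$. By (8) and Lemma A.3(a),
$$\hat\Sigma:=\Sigma(\hat\mu_T)\preceq2\Sigma_0,\qquad |\Sigma_0^{-1/2}(\bar\theta(\hat\mu_T)-\bar\theta)|\le\eta.$$

*Step 3: The Gaussian lands in a sublevel set.* Let $f_0=\min_\Omega f$ and $E=\{\theta\in\Omega:f(\theta)\le f_0+2d/\beta\}$. Let $\|\cdot\|_E$ be the gauge of $E-\bar\theta$.

By (6), $f(\bar\theta)\le f_0+d/\beta$. Convexity then gives
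$$\|\theta-\bar\theta\|_E\le1+\beta(f(\theta)-f_0)/d\qquad\text{for }\theta\in\Omega.$$
Hence $\mathbb E_{G_T}\|\theta-\bar\theta\|_E\le2$, and Theorem 2.4 gives $\mathbb E\|\Sigma_0^{1/2}Z\|_E\le\ell^{C}$ with $C$ independent of $A$.

Jensen's inequality now gives $\|\Sigma_0^{1/2}v\|_E\le\sqrt{2\pi}\,\ell^C|v|$ for all $v$, and $\mathbb E\|\hat\Sigma^{1/2}Z\|_E\le\sqrt2\,\ell^C$. As a function of the standard Gaussian used in Line 7, $\|\hat\theta-\bar\theta\|_E$ therefore has mean and Lipschitz constant $O(\ell^{C-A/2})$. For large $A$, Gaussian concentration gives $\hat\theta\in E$ except with probability $e^{-\ell^2}$.

Finally, $f_0\le\inf_\Theta f+1/(2\beta)$, so $F(\hat\theta)\le3d/\beta$. The failure probabilities sum to less than $\delta$. ∎

### Proof of Theorem 3.4

Let $\Lambda$ denote polylogarithmic factors. If $\chi<\infty$, fix a norm with $B^2/\tau\le2\chi$, and let $\theta^*$ minimize $f$. Then
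$$\tfrac\tau2\|\theta-\theta^*\|^2\le F(\theta)\le B\|\theta-\theta^*\|.$$
In every case $F\le\min\{1,R,4\chi\}$, so we may assume $n\varepsilon\ge1$.

*Some candidate is good.* Assumption 3.2 holds whenever $\beta R\le n\eta/2$.

For the other term we use the classical concentration argument based on the Prékopa–Leindler inequality. If $E,E'\subset\Omega$ are at distance $s$ in the norm, then $f$ at the midpoint of a point of $E$ and a point of $E'$ is at least $\tau s^2/8$ below the average of the two values. Hence $G_t(E)G_t(E')\le e^{-\beta_t\tau s^2/4}$.

Applying this to level sets of $\mathcal L_i$ on either side of its median bounds the probability in Assumption 3.2 by
$$8\exp\big(-\tau n^2\eta^2/(64\beta B^2)\big).$$
The assumption therefore holds for every grid value
$$\beta\le\Lambda^{-1}\max\{n\varepsilon/R,\ n^2\varepsilon^2/\chi\}.$$
If the right side is below $1$, the theorem follows from $F\le1$. Otherwise apply Theorem 3.3 to the largest such grid value. With probability at least $1-\delta'$, its candidate satisfies the claimed bound.

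*The comparisons preserve the bound.* Let $\Delta=\max_i|\Delta_i|$ in a given comparison. With probability at least $1-\delta'$, we have $\rho\le\max\{2\Delta,\alpha\}$, at most $\Lambda/\varepsilon$ users are clipped, and the Laplace noise is at most $\Lambda\rho/(n\varepsilon)$. The gap $F_{\rm w}$ of the winner and the smaller gap $F_{\rm m}$ of the pair then satisfy
$$F_{\rm w}\le F_{\rm m}+\Lambda\alpha+\Lambda\Delta/(n\varepsilon).$$
Using $\Delta\le R$ and summing over the $j_0$ comparisons proves the bound involving $R$.

If $F_{\rm w}>F_{\rm m}$, we also have $\Delta\le2B\sqrt{2F_{\rm w}/\tau}$. Solving the resulting quadratic inequality gives
$$\sqrt{F_{\rm w}}\le\sqrt{F_{\rm m}}+\sqrt{\Lambda\alpha}+4\Lambda\sqrt\chi/(n\varepsilon).$$
Summing over the comparisons and squaring proves the bound involving $\chi$. ∎

## D Proof of Corollary 4.1

Here $\tilde O$ and $\Lambda$ hide the constant $c$ and polylogarithmic factors. Let $R_1=10\bar R\sqrt{nd}$. Run Algorithm 1 on the losses $\frac12+\varphi_i/(2R_1)$, truncated to $[0,1]$, with
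$$\beta=2R_1\gamma^*,\qquad \gamma^*=\min\{n,\ n^2\varepsilon^2/(\Lambda_1d)\},$$
where $\Lambda_1$ is a sufficiently large polylogarithmic factor. The sample size condition gives $\gamma^*\ge d$. Privacy and running time follow from Theorem 3.1.

*Growth of the empirical risk.* With probability at least $0.99$, $\max_i|\Xi^{-1/2}z_i|\le10\sqrt{nd}$, and then no truncation occurs. Let $g=\frac1n\sum_j\varphi_j$ and $g^{-i}=g-\varphi_i/n$.

By symmetrization and contraction, the largest increment of $g-\mathcal R$ from $\theta^*$ over $\{\|\theta-\theta^*\|_\Xi\le\rho\}$ has expected absolute value at most $4\rho\sqrt{d/n}$. By Markov's inequality, with probability at least $0.99$ it is $\tilde O(\rho\sqrt{d/n})$ for all dyadic $\rho\in[n^{-1/2},1]$. Removing one user changes these increments by at most $10\rho\sqrt{d/n}$.

So for dyadic $\rho\in[\Lambda\sqrt{d/n},1]$, each $\psi\in\{g,g^{-1},\dots,g^{-n}\}$ exceeds $\psi(\theta^*)$ by at least $c\rho^2/2$ at distance $\rho$ from $\theta^*$. Convexity gives
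$$\|\theta-\theta^*\|_\Xi\le\rho+\frac{2(\psi(\theta)-\min_\Theta\psi)}{c\rho}\qquad\text{for all }\theta\in\Theta.\tag{9}$$

*Verifying Assumption 3.2.* The case $t=0$ is trivial. Fix $i$ and $t\ge1$, and put $\gamma=\beta_t/(2R_1)\le\gamma^*$. Let $G^{-i}$ have density proportional to $e^{-\gamma g^{-i}}$ on $\Omega$.

By (6) and the definition of $\Omega$, the mean of $g^{-i}-\min_\Theta g^{-i}$ under $G^{-i}$ is at most $2d/\gamma$. Applying (9) with $\rho\asymp\min\{1,\Lambda\sqrt{d/\gamma}\}$ gives
$$\sigma_i:=\mathbb E_{\theta,\theta'\sim G^{-i}}\|\theta-\theta'\|_\Xi=\tilde O\big(\sqrt{d/\gamma}+d/\gamma\big).$$

The measure $G^{-i}$ is independent of $z_i$. As a function of the standard Gaussian $\Xi^{-1/2}z_i$, the quantity $v_i=\mathbb E_{\theta,\theta'\sim G^{-i}}|\langle z_i,\theta-\theta'\rangle|$ has mean and Lipschitz constant at most $\sigma_i$. Hence, with probability at least $0.99$, $v_i=\tilde O(\sigma_i)$ for all $i$ and $t$. By the choice of $\gamma^*$ and $n$,
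$$\gamma v_i/n=\tilde O\big((\sqrt{d\gamma^*}+d)/n\big)\le\eta/\ell^3.$$

Under $G^{-i}$, the variable $\langle z_i,\theta\rangle$ is log-concave, so it has exponential tails around its mean at scale $O(v_i)$. Since $\varphi$ is $1$-Lipschitz, a constant shift $X$ of $\gamma\varphi_i/n$ satisfies
$$G^{-i}(|X|>y)\le2e^{-y\ell^3/(C\eta)}.$$
The density $dG_t/dG^{-i}$ is proportional to $e^{-X}$ and thus has $L^2$ norm at most $2$. Cauchy–Schwarz gives $G_t(|X|>\eta/4)\le e^{-\ell^2}/2$, which implies Assumption 3.2.

*Conclusion.* Theorem 3.3 gives $g(\hat\theta)-\min_\Theta g\le3d/\gamma^*$ with probability at least $1-\delta$. A final application of (9) gives $\|\hat\theta-\theta^*\|_\Xi^2=\tilde O(d/\gamma^*)$, which is the stated bound. ∎
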